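# On MAP Inference by MWSS on Covers of Binary MRFs

Claude

*Autonomous unpublished manuscript*

**Abstract**

MAP inference for a Markov random field (MRF) is tractable when it can be recast efficiently as a maximum weight stable set (MWSS) problem on a perfect graph. This is known to succeed for trees, associative models and bipartite matchings. We show that the list is essentially complete for binary MRFs of any order, if success is required on every finite graph cover of the model. Each factor may be replaced by an arbitrary gadget with private auxiliary variables, provided that both singleton nodes of every variable are kept. Once tree-like parts are eliminated and decomposable potentials are split, each component must be supermodular up to flipping variables, or a bipartite matching model. With one fixed gadget per factor and P ≠ NP, replacing perfect graphs by any other class with tractable MWSS adds only general matching. As an example, a tractable model built from the rank function of a connected matroid yields perfect graphs on all its covers iff the matroid is a gammoid.

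## 1 INTRODUCTION

A binary Markov random field (MRF) $M$ has variables $i\in V$ with values in $\{0,1\}$, singleton potentials $\psi_i$, and factors $c\in C$. Each factor has a scope, also written $c\subseteq V$, and a real-valued potential $\psi_c$. MAP inference asks for

$$x^*\in\arg\max_x\ \sum_{i\in V}\psi_i(x_i)+\sum_{c\in C}\psi_c(x_c).\tag{1}$$

One approach encodes (1) as a maximum weight stable set (MWSS) problem on a derived graph, called a *nand Markov random field* (NMRF). If that graph is perfect, the problem can be solved in polynomial time (Grötschel et al., 1984).

Weller & Jebara (2013) list three families that compile to perfect graphs: trees, associative models and bipartite matchings. They ask whether non-bipartite perfect NMRFs can handle further higher order potentials. They also note that other tractable classes, such as claw-free graphs, had not yet proved useful.

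The three families have a common property: each is closed under taking finite graph covers (reading forests for trees). The same is true of any condition that inspects only the potentials and the local pattern in which they share variables. We determine how far a condition of this kind can take the MWSS approach, outside the supermodular models, which are already tractable.

### 1.1 RELATED WORK

The reduction to perfect graphs is due to Jebara (2009). Weller & Jebara (2013) characterized the binary pairwise signed topologies that give perfect NMRFs for all potentials, assuming that singleton nodes are kept. Weller (2015) dropped that assumption and obtained the larger class in which each block becomes balanced after deleting at most one variable. At higher order, Weller & Jebara (2013) showed that supermodularity is necessary for a *bipartite* NMRF on *every* topology. Both restrictions exclude matchings, where the graph has large cliques and each variable occurs only twice. Cooper & Živný (2010) applied other classes with tractable MWSS to valued constraint problems. For graph covers of MRFs, see Ruozzi (2012).

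We use several ideas from structural graph theory. Lemma 5 is the exchange argument by which Abrishami et al. (2021) derive submodularity from even pairs. Our main tool is the three-in-a-tree theorem of Chudnovsky & Seymour (2010). Chudnovsky et al. (2020) showed that its decomposition reduces MWSS to matching. We modify their reduction so that it preserves the parity of paths, which lets us obtain a *bipartite* matching problem. The parity count in Lemma 10 is the familiar reason that a perfect graph contains no pyramid.

The potentials that emerge are the endowed assignment valuations of Hatfield & Milgrom (2005), up to affine terms. Ostrovsky & Paes Leme (2015) used the matroid of $K_4$ to show that these do not exhaust the gross substitutes valuations.

### 1.2 CONTRIBUTION AND SUMMARY

Section 2 defines gadgets, covers and *reduced* models, which are what remains after eliminating trees and splitting decomposable potentials. Throughout, the variables of the MRF are binary, auxiliary variables belong to a single factor, and both singleton nodes of every variable are kept. Gadgets are otherwise unrestricted.

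Section 3 attaches a sign to each way of crossing a gadget. In section 4 we prove Theorem 7: a connected gadget that cannot branch computes a matching function, and one whose signs are all repulsive computes a bipartite matching function.

Section 5 builds to Theorem 11. Let a reduced model be given that cannot be flipped to a supermodular one. Then all its finite covers have perfect NMRFs iff it is a bipartite matching model in the sense of section 2.2. If it is not, a single finite cover defeats every choice of gadgets, even when each copy of a factor may use a different one.

Section 6 considers all graph classes at once. For a reduced model with fixed gadgets, Theorem 12 shows that MWSS on the NMRFs of its covers is either polynomial or NP-hard. It is NP-hard unless the model is supermodular up to flips, or a matching model. Theorem 13 gives explicit tractable models, of order six and above, that are beyond the approach in both senses.

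## 2 BACKGROUND

### 2.1 TERMS FROM GRAPH THEORY

We speak of *nodes* in NMRFs and gadgets, and of *vertices* in other graphs. Weights are nonnegative. We write $\alpha(G)$ for the maximum weight of a stable set, and $\nu(\Gamma)$ for the maximum weight of a matching in an edge-weighted graph $\Gamma$.

A *hole* is an induced cycle with at least four nodes. A perfect graph has no odd hole. Complements of bipartite graphs and line graphs of bipartite graphs are perfect, and pasting two perfect graphs on a clique preserves perfection.

A *theta* consists of two branch vertices joined by three internally disjoint paths. A cycle $Z$ in a graph $K$ is *clean* if no path with one or two edges, none of them on $Z$, joins two vertices of $Z$.

A walk is *non-backtracking* if it never immediately reverses an edge. For a closed walk, this is required cyclically.

### 2.2 FURTHER TERMS

The *factor graph* $F$ of $M$ joins each factor to the variables in its scope. For distinct $i,j\in c$ and a setting $y$ of the other variables of $c$, let

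$$\Delta_{ij}\psi(y)=\psi(y,0,0)+\psi(y,1,1)-\psi(y,0,1)-\psi(y,1,0).$$

The potential is *supermodular* if all these differences are nonnegative. Variables $i,j$ *interact* if some $\Delta_{ij}\psi(y)\ne0$. We call $\psi$ *irreducible* if its interaction graph is connected. Otherwise it is a sum of potentials on disjoint scopes.

To *flip* a variable is to replace $x_i$ by $1-x_i$. A model is **balanced** if some set of flips makes all its potentials supermodular. For pairwise models, this is the $B_R$ structure of Weller & Jebara (2013).

We call $\psi$ a *matching potential* if there is an edge-weighted graph $\Gamma$, with distinct *terminals* $\tau_i$ for $i\in c$, such that

$$\psi(x)=\nu\big(\Gamma-\{\tau_i:x_i=0\}\big)+\text{an affine function of }x .$$

It is an *assignment potential* if $\Gamma$ can be taken bipartite with all terminals on one side. Matching potentials are closed under flips: attach a new terminal to $\tau_i$ by a sufficiently heavy edge.

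A **matching model** has every variable in exactly two factors, and every $\psi_c$ a matching potential.

An **assignment model**, or bipartite matching model, also has every variable in exactly two factors. In addition, one of the two can be given the literal $x_i$ and the other the literal $1-x_i$, so that each $\psi_c$ is an assignment potential of its literals. Every assignment model is a matching model.

### 2.3 RESULTS USED

An *extended strip decomposition* of $G$ consists of a simple graph $D$ and a partition of $V(G)$ into possibly empty sets $\eta(e),\eta(u),\eta(T)$, one for each edge, vertex and triangle of $D$. There is also a subset $\eta(e,u)\subseteq\eta(e)$ for each end $u$ of each edge $e$. We require:

- For distinct edges $e,e'$ at $u$, every node of $\eta(e,u)$ is adjacent to every node of $\eta(e',u)$.
- Any other edge of $G$ between different parts joins $\eta(u)$ to some $\eta(e,u)$, or joins $\eta(T)$ to $\eta(e,u)\cap\eta(e,v)$ for an edge $e=uv$ of $T$.

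**Theorem 1** (Chudnovsky & Seymour, 2010; as stated in Chudnovsky et al., 2020, Theorem 2.1). *Let $G$ be connected and $Z\subseteq V(G)$ with $|Z|\ge2$. Suppose that no induced tree contains three members of $Z$. Then $G$ has an extended strip decomposition in which each $z\in Z$ has its own degree-one vertex $u$ of $D$, whose edge $e$ satisfies $\eta(e,u)=\{z\}$.*

We also use two standard facts.

**(A)** If labels in $\mathbb Z_2$ on the edges of a graph sum to zero around every cycle, then there are vertex labels $h$ such that each edge $uv$ has label $h_u+h_v$ (Harary, 1953).

**(B)** Let $F$ be connected, with minimum degree at least two, and not a cycle. Then any directed edge leads to any directed edge by a non-backtracking walk (see Glover & Kempton, 2020). By concatenation, the walk may be made arbitrarily long.

### 2.4 MAP REDUCTION TO MWSS

A *gadget* on a scope $c$ is a finite node-weighted graph $H$ in which each node carries a partial setting, possibly empty, of the variables in $c$. Nodes with inconsistent settings must be adjacent. Any other pairs may also be adjacent. Let $f_H(x)$ be the maximum weight of a stable set whose nodes are all consistent with $x$. Then $H$ is a gadget *for* $\psi$ if $\psi-f_H$ is affine.

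An *NMRF* of $M$ consists of one gadget for each factor, and two adjacent *snodes* $i^0,i^1$ for each variable, carrying the settings $i=0$ and $i=1$. Outside a single gadget, two nodes are adjacent iff their settings are inconsistent. The snode weights absorb the singleton potentials and the affine terms, so that MWSS solves (1).

This includes clique groups, singleton transformations, the pruning of non-singleton nodes, and the splitting of a potential into terms on subsets of its scope. It also includes any number of private auxiliary variables with any number of labels, whose conflicts appear as the optional edges. Keeping the snodes is the convention of Weller & Jebara (2013, section 2.7), and it allows arbitrary singleton potentials.

We write $\hat H$ for the graph formed by $H$ and the snodes of its scope.

### 2.5 COVERS AND REDUCED MODELS

An *immersion* of a graph $K$ in $F$ is a homomorphism that is injective on the neighbors of each vertex. It is a *covering* if it is bijective on them. A *cover* of $M$ is an MRF whose factor graph covers $F$, with each vertex carrying the potential of its image.

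**Lemma 2.** *A finite graph $K$ immersed in $F$ is a subgraph of a finite cover, of size $O(|K|)$ for fixed $F$, with the following property. Every additional edge at a factor of $K$ leads to a variable outside $K$ that lies in no other factor of $K$.*

*Proof.* Give each factor of $K$ a new private variable for each missing member of its scope. Add isolated vertices until all vertices of $F$ have equally many copies. Above each edge of $F$, the existing edges form a matching that meets every relevant factor of $K$. Extend it to a perfect matching. □

We call such a cover a *completion* of $K$.

A model is **reduced** if $F$ is connected with minimum degree at least two, and every $\psi_c$ is irreducible. Any model can be broken into reduced models by repeating these operations:

1. Split a reducible potential into its summands.
2. Absorb a factor with at most one variable into a singleton potential or a constant.
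3. Maximize out a variable that lies in at most one factor.
4. Separate connected components.

A tree disappears entirely.

**Lemma 3.** *If every finite cover of $M$ has a perfect NMRF, then the same holds for each reduced model obtained from $M$.*

*Proof.* After any one operation, a cover $K$ of the new model is immersed in the old factor graph. For operation 1, this holds because the summands have disjoint scopes. Take a perfect NMRF of a completion, and keep the gadgets of the factors of $K$ and the snodes of their variables.

For operation 1, the variables of the other summand are private. Fix them to 0 by deleting their snodes and all nodes that set one of them to 1. For operation 3, move the two snodes of the eliminated variable into its gadget, weighted to supply that variable's linear term. In both cases, erase the settings of the removed variables but keep the edges. We obtain an NMRF of $K$ that is an induced subgraph of a perfect graph. □

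## 3 NEW RESULTS FOR ALL GADGETS

A *passage* from $i$ to $j\neq i$ is an induced path in $\hat H$ whose first node is its only node with a setting of $i$, and whose last node is its only node with a setting of $j$. It may be a single node. It contains no snode of $i$ or $j$, though it may contain other snodes. If it has $\ell$ edges and its end settings are $i=a$ and $j=b$, its *sign* is

$$\ell+a+b\pmod 2 .$$

For example, the single node left by pruning an associative edge has sign 0, and that of a repulsive edge has sign 1. Flipping $i$ changes the sign of every passage that ends at $i$.

**Lemma 4.** *Let $Q$ be a connected bipartite induced subgraph of $\hat H$ with at least two nodes, containing an snode of each variable in a set $S$. Adding all snodes of $S$ keeps it connected and bipartite. For distinct $i,j\in S$, $Q$ contains a passage from $i$ to $j$, whose sign is 0 iff $i^0$ and $j^0$ have the same color in the enlarged graph.*

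*Proof.* Let $i\in S$. The snode of $i$ in $Q$ has a neighbor in $Q$, so both settings of $i$ occur. Every node with $i=0$ is adjacent to every node with $i=1$. Hence each setting occupies one color class, and a missing snode can take the color of its setting.

A shortest path in $Q$ from the nodes that set $i$ to the nodes that set $j$ is a passage. Its length is congruent to $\mathrm{color}(i^0)+a+\mathrm{color}(j^0)+b$. □

**Lemma 5.** *If $\Delta_{ij}f_H(y)>0$, there is a passage from $i$ to $j$ of sign 0. If $\Delta_{ij}f_H(y)<0$, there is one of sign 1.*

*Proof.* Suppose the difference is positive. Take optimal stable sets for $(y,0,0)$ and $(y,1,1)$, and add to each the snodes of its configuration with weight zero. Call the results $I$ and $J$. Their symmetric difference induces a bipartite graph containing the snodes of $i$ and $j$.

Suppose these variables lie in different components. Exchanging $I$ and $J$ on the component of $j$ gives stable sets consistent with $(y,0,1)$ and $(y,1,0)$, with the same total weight. This contradicts $\Delta_{ij}f_H(y)>0$. So they lie in one component, and Lemma 4 gives sign 0 since $i^0,j^0\in I$.

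For a negative difference, start from $(y,0,1)$ and $(y,1,0)$. Then $i^0\in I$ and $j^0\in J$, which gives sign 1. □

In particular, if $H$ is a gadget for an irreducible potential, then all snodes lie in one component of $\hat H$. Every two variables are therefore joined by a passage.

Suppose that passages in two different factors end at a common variable $i$. If their end settings differ, their end nodes are adjacent. If both settings are $a$, insert the snode $i^{1-a}$ between them. We call this *splicing*. The next result extends Lemma 16 of Weller & Jebara (2013).

**Lemma 6.** *Let $K$ be immersed in $F$, and let $Z$ be a clean cycle of $K$ with at least four factors. In any NMRF of a completion, choose for each factor of $Z$ a passage between its two neighbors on $Z$. Splicing these gives a hole whose size is congruent mod 2 to the sum of their signs.*

*Proof.* By cleanliness and Lemma 2, the only variables shared by factors of $Z$ are those on $Z$, each shared by two consecutive factors. So the spliced cycle is induced. If passage $t$ has $\ell_t$ edges and end settings $a_t,b_t$, the number of nodes is congruent to

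$$\sum_t(\ell_t+1)+\sum_t(1+b_t+a_{t+1})\equiv\sum_t(\ell_t+a_t+b_t).\qquad\square$$

We call this sum the *sign* of the cycle for the chosen passages, and use the same term for walks.

## 4 GADGETS THAT DO NOT BRANCH

A gadget *branches* if $\hat H$ has a connected bipartite induced subgraph that contains both snodes of three different variables.

**Theorem 7.** *Let $H$ be a gadget on at least two variables, with all snodes in one component of $\hat H$.*

*(a) If $H$ does not branch, then $f_H$ is a matching potential.*

*(b) If every passage has sign 1, then $H$ does not branch, and $f_H$ is an assignment potential.*

*Proof.* If $H$ branches, Lemma 4 gives three passages whose signs sum to 0, so they cannot all be 1. We may therefore assume in both parts that $H$ does not branch.

Components without snodes contribute only a constant, so assume that $G=\hat H$ is connected. Give $i^0$ weight $L$ and $i^1$ weight $2L$, where $L$ exceeds the total weight of $H$. Put $X=\{i^1:x_i=0\}$. An optimal stable set of $G-X$ must contain the snodes of $x$, so

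$$\alpha(G-X)=f_H(x)+L\sum_i(1+x_i).\tag{2}$$

By Lemma 4, no induced tree contains three of the nodes $i^1$. Apply Theorem 1 to these nodes. Let $\tau_i$ be the degree-one vertex of $D$ whose edge $e$ has $\eta(e,\tau_i)=\{i^1\}$.

*Step 1: Allocating the vertices of $D$.* For an edge $e=uv$, let $G_e$ be induced by $\eta(e)$, $\eta(u)$, $\eta(v)$ and the sets $\eta(T)$ with $T\ni e$. For $S\subseteq\{u,v\}$, let $f_e(S)$ be the value of $\alpha$ on $G_e$ after deleting $\eta(e,s)$ for each end $s\notin S$. Put $\gamma_e(S)=f_e(S)-f_e(\emptyset)$. This function is nonnegative and monotone.

An *allocation* gives each vertex of $D$ to at most one incident edge. Write $S_e$ for the set given to $e$. The allocation *permits* the nodes that lie in no $\eta(e,u)$ with $u\notin S_e$. A stable set meets at most one set $\eta(e,u)$ at each $u$. Hence a stable set avoids $X$ iff it is permitted by an allocation that gives away no $\tau_i$ with $x_i=0$.

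Consider the subgraph permitted by an allocation. It has no edges between different sets $\eta(e)$. The set $\eta(u)$ has outside neighbors only in the edge that received $u$. The set $\eta(T)$ has outside neighbors only in an edge of $T$ that received both its ends, and there is at most one such edge. So the gains from different edges add, and

$$\alpha(G-X)=\kappa+\max\sum_e\gamma_e(S_e).\tag{3}$$

Here the maximum is over allocations that give away no $\tau_i$ with $x_i=0$, and $\kappa$ is the value for the empty allocation.

*Step 2: A matching graph.* Build $\Gamma$ from $V(D)$ by adding a piece for each edge $e=uv$. Abbreviate the three gains of $e$ as $\gamma_u,\gamma_v,\gamma_{uv}$.

- If $\gamma_{uv}=\gamma_u+\gamma_v$, add pendant edges at $u$ and $v$, of weights $\gamma_u$ and $\gamma_v$.
- If $\gamma_{uv}>\gamma_u+\gamma_v$, add the same pendant edges, and an edge $uv$ of weight $\gamma_{uv}$. Call $e$ *short*.
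- If $\gamma_{uv}<\gamma_u+\gamma_v$, add pendant edges at $u$ and $v$, of weights $\gamma_{uv}-\gamma_v$ and $\gamma_{uv}-\gamma_u$. Also add a new vertex joined to $u$ and $v$ with weights $\gamma_u$ and $\gamma_v$. Call $e$ *long*.

In each case, the best matching in the piece that uses only the ends in $S$ has weight $\gamma_e(S)$. Thus the maximum in (3) equals $\nu(\Gamma-\{\tau_i:x_i=0\})$. With (2), this proves (a).

*Step 3: Parity.* Now assume that every passage has sign 1. View $G_e$ as a gadget on two variables $u,v$, where the nodes of $\eta(e,u)$ set $u=1$ and those of $\eta(e,v)$ set $v=1$. Its function is $f_e$.

If $e$ is short or long, Lemma 5 gives an induced path $R_e$ in $G_e$ that meets $\eta(e,u)$ only in its first node and $\eta(e,v)$ only in its last. This path has an odd number of nodes if $e$ is short, and an even number if $e$ is long. It lies inside $\eta(e)$. Indeed, a visit to $\eta(u)$, $\eta(v)$ or $\eta(T)$ would need two nodes of $R_e$ in $\eta(e,u)$, or two in $\eta(e,v)$.

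A path in $\Gamma$ from $\tau_i$ to $\tau_j$ follows a path of short and long edges in $D$. The corresponding paths $R_e$ concatenate to an induced path $R$ from $i^1$ to $j^1$ in $G$. The length of the path in $\Gamma$ is congruent mod 2 to the number of nodes of $R$. By Lemma 4, $R$ contains a passage whose sign is the parity of the length of $R$. So $R$ has an even number of nodes, and every path between terminals in $\Gamma$ has even length.

*Step 4: Removing odd cycles.* Add a vertex $o$ adjacent to all terminals. Every cycle through $o$ is even. In a 2-connected non-bipartite graph every vertex lies on an odd cycle: join it to an odd cycle by two disjoint paths, and choose one of the two arcs. Hence the union $B$ of the blocks containing $o$ is bipartite, with all terminals on one side.

Each component outside $B$ attaches to at most one vertex of $B-o$. For $v\in B-o$, let $\Gamma_v$ consist of $v$ and the components attached to it. Replace $\Gamma_v$ by a pendant edge at $v$ of weight $\nu(\Gamma_v)-\nu(\Gamma_v-v)$. Discard $o$ and the unattached components. This changes every value $\nu(\Gamma-\{\tau_i:x_i=0\})$ by the same constant, and proves (b). □

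Conversely, both kinds of model can be handled on every cover.

**Lemma 8.** *MAP inference on a finite cover of a matching model reduces to one maximum weight matching problem. Every finite cover of an assignment model has a perfect NMRF.*

*Proof.* Both classes are closed under covers, so we consider the model itself.

For a matching model, take the disjoint union of the graphs $\Gamma_c$. Let variable $i$ have terminals $\tau,\tau'$ and total linear coefficient $\lambda$. Join $\tau$ to $\tau'$ by a new path with weights $L,\ 2L+\lambda,\ L$, where $L>|\lambda|$. An optimal matching uses either the middle edge, which represents $x_i=1$, or both outer edges, which represents $x_i=0$.

For an assignment model, use the line graph of $\Gamma_c$ as the gadget. The edges at $\tau_i$ carry the setting that makes the literal of $i$ in $c$ equal to 1. The gadgets together form the line graph of the bipartite graph obtained by identifying the two terminals of each variable.

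The edges at an identified terminal form a clique, which contains all neighbors of $i^0,i^1$ other than these snodes themselves. This clique and the two snodes are covered by two cliques, so they induce a perfect graph. Pasting on cliques completes the proof. □

## 5 WHICH BINARY MRFS YIELD PERFECT NMRFS ON EVERY COVER

Different copies of a factor may use different gadgets. We therefore build one graph that forces them all to agree.

**Lemma 9.** *Let $F$ be the factor graph of a reduced model. There is a finite graph $K$ immersed in $F$ with a family of base cycles and, unless $F$ is a cycle, a vertex $b$ with three marked edges, such that:*

1. *Every vertex of $F$ has a copy on a base cycle. For each cycle of $F$, some base cycle winds around it five times.*
2. *Each vertex $v$ of a base cycle has the same degree as its image. For any three edges at $v$, there is a theta with branch vertices $v$ and $b$ that uses these edges and the marked edges.*
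3. *The base cycles, and the three cycles of each of these thetas, are clean and contain at least four factors.*

*Proof.* If $F$ is a cycle, take its connected five-fold cover. Otherwise, use (B) to choose a finite family of closed non-backtracking walks that includes all cycles of $F$ and visits every vertex. Each such walk $W$ has length at least four and visits a vertex of degree at least three.

For each $W$, take a cycle $Z_W$ that winds around it five times. Attach infinite trees to obtain a covering $U_W$ of $F$. Separately, let $U_0$ be the tree that covers $F$. Choose $b\in U_0$ with three marked edges.

A *test* is a vertex $v$ of some $Z_W$ together with three edges of $U_W$ at $v$. For each test, choose three rays (one-way infinite paths) that leave $v$ by these edges. A ray that starts along $Z_W$ is to leave it at the next vertex of degree at least three, which occurs within $|W|$ steps. The three rays meet only at $v$, and they miss an arc of $Z_W$ with at least $3|W|$ edges. For the same test, choose three rays in $U_0$ that leave $b$ by the marked edges.

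Every ray meets vertices of degree at least three infinitely often. So we may choose all these finitely many rays to be pairwise eventually disjoint. Cut each at a vertex far enough out to lie on no other ray. For each test, pair its three ends in $U_W$ with its three ends in $U_0$. Join each pair by a new *connecting path* with at least three edges, chosen by (B) so that the result is immersed. Let $K$ be the union of the cycles $Z_W$, the cut rays and the connecting paths.

Properties 1 and 2 and the bound on the number of factors hold by construction. Base cycles are clean because a path that leaves one and returns must traverse a connecting path.

Now let $Z$ be a cycle of a test's theta. A path of at most two edges, none on $Z$, that joins two vertices of $Z$ cannot use an edge of a connecting path. It therefore lies in $U_0$ or in $U_W$. Since $Z$ meets each of these in a single path, it closes a cycle there. This is impossible in $U_0$. In $U_W$ the cycle must be $Z_W$, so the short path would contain the missed arc. Hence $Z$ is clean. □

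**Lemma 10.** *Let $M$ be reduced, and fix an NMRF of a completion of the graph $K$ of Lemma 9. Suppose that the cycles in property 3 have sign 0 for every choice of passages. Then one of the following holds.*

*(i) After flipping some variables of $M$, each factor has a copy whose gadget has only passages of sign 0.*

*(ii) Every variable of $M$ lies in exactly two factors. These can be given opposite literals so that, in terms of the literals, each factor has a copy whose gadget has only passages of sign 1.*

*Proof.* Fix one passage for each pair of variables in each factor of $K$. Give sign 0 to each turn at a variable. Let $\varepsilon$ be the sum of the three signs for the pairs of marked edges at $b$. If $F$ is a cycle, put $\varepsilon=0$. All sums are mod 2.

Let $v$ be a factor on a base cycle. Each pair $i,j$ of its variables is used by one of the cycles in property 3. Changing only the passage in $v$ must leave that cycle's sign equal to 0. So all passages from $i$ to $j$ in $v$ have one sign, $p_v(i,j)$.

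Add the signs of the three cycles of a theta. The contribution of each internal vertex of its three paths occurs twice and cancels. Hence, for all distinct $i,j,k$ in the scope of $v$,

$$p_v(i,j)+p_v(j,k)+p_v(i,k)=\varepsilon.\tag{4}$$

The same count at a variable of degree at least three gives $\varepsilon=0$.

Fix $i_0$ in the scope of $v$. Put $g_{i_0}=0$, and $g_j=p_v(i_0,j)+\varepsilon$ for $j\ne i_0$. By (4),

$$p_v(i,j)=g_i+g_j+\varepsilon.\tag{5}$$

Let $c$ be the image of $v$. If $i$ and $j$ interact, then $\psi_c$ determines $p_v(i,j)$, by Lemma 5. Since the interaction graph is connected, $\psi_c$ and $\varepsilon$ determine $g$ up to adding 1 to all its entries. So one vector $(g_{ci})_{i\in c}$ satisfies (5) for all copies of $c$ on base cycles.

Label the edge $ci$ of $F$ with $g_{ci}$. Since five is odd, property 1 shows that every cycle $W$ of $F$ satisfies

$$\sum_{ci\in W}g_{ci}+\varepsilon\cdot\#\{\text{factors of }W\}=0.\tag{6}$$

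If $\varepsilon=0$, then (A) gives $g_{ci}=h_c+h_i$. Flip the variables with $h_i=1$. By (5), we obtain (i).

If $\varepsilon=1$, every variable has degree two. Add 1 to the label of one of the two edges at each variable. A cycle has as many variables as factors, so by (6) the new labels sum to zero on every cycle. By (A), they have the form $h_c+h_i$.

Give $c$ the literal $x_i+g_{ci}+h_c \pmod 2$. The two literals of each variable are then opposite. By (5), every passage has sign 1 in terms of the literals, which is (ii). □

Combining the preceding results gives the characterization.

**Theorem 11.** *Let $M$ be a reduced binary MRF that is not balanced, and let $M^*$ be a completion of the graph $K$ of Lemma 9. For NMRFs as defined in section 2.4, the following are equivalent.*

1. *Every finite cover of $M$ has a perfect NMRF.*
2. *$M^*$ has an NMRF with no odd hole.*
3. *$M$ is an assignment model.*

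*Proof.* (1)⇒(2) is immediate, and (3)⇒(1) is Lemma 8. Assume (2). By Lemma 6, the hypothesis of Lemma 10 holds. In outcome (i), Lemma 5 shows that no flipped potential has a negative mixed difference, so $M$ would be balanced. Hence outcome (ii) holds, and Theorem 7(b) gives (3). □

### 5.1 REMARKS

By Lemma 3, if all finite covers of an arbitrary binary MRF have perfect NMRFs, then each of its reduced pieces is balanced or an assignment model. In this sense trees, associative models and bipartite matchings are the only possibilities. Within a reduced model, the last two cannot be mixed to form a new case: the single bit $\varepsilon$ governs every factor.

The factor graph of $M^*$ depends only on $F$. No bound is placed on the size of the gadgets, and they may be chosen with full knowledge of $M^*$.

Criteria that rely on global topology are outside the scope of the theorem. For example, the $T_{m,n}$ and $U_n$ blocks of Weller & Jebara (2013) depend on frustrated triangles, which covers unwind.

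## 6 BEYOND PERFECT GRAPHS

We now ask whether another class of graphs could do better. Fix a reduced model $M$ and a gadget for each factor. Let $\mathcal N$ be the set of unweighted NMRFs of finite covers of $M$ in which every copy of a factor uses that factor's gadget. An instance of *MWSS on* $\mathcal N$ is such a cover together with arbitrary nonnegative rational node weights.

### 6.1 A DICHOTOMY

**Theorem 12.** *MWSS on $\mathcal N$ is either solvable in polynomial time or NP-hard. If $M$ is neither balanced nor a matching model, it is NP-hard, even with weights in $\{0,1\}$.*

*Proof.* Note that passages and branching do not depend on weights.

*Case 1: Every variable has degree two, and no gadget branches.* By Theorem 7(a), any weights produce a matching model. In particular, $M$ is one. The gadgets are fixed, so the graphs $\Gamma$ in that proof can be computed in polynomial time. Lemma 8 then solves the problem.

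*Case 2: Case 1 fails, and every closed non-backtracking walk in $F$ has sign 0 for every choice of passages.* Lemma 10 applies. Its outcome (ii) would imply Case 1, by Theorem 7(b). So after flips, all passages have sign 0. By Lemma 5, any weights produce supermodular potentials. Thus $M$ is balanced, and submodular function minimization solves the problem in polynomial time (Schrijver, 2003).

*Case 3: Otherwise.* Some closed non-backtracking walk $W$ has sign 1 for some choice of passages. There is also a vertex $b$ of $F$ that is either a variable of degree at least three or a factor with a branching gadget.

If $b$ is a variable, let $Q$ be its two snodes and select any three edges at $b$. If $b$ is a factor, let $Q$ be a subgraph that witnesses branching, and select the edges to the three variables involved.

Immerse in $F$ a tree with center $b$ and three arms that start with the selected edges. Each arm passes through two further factors and ends at a variable. Call this tree a *spider*. Along arm $s$, splice two passages into an induced path $A_s$.

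The graph induced by $Q\cup A_1\cup A_2\cup A_3$ is connected. It is also bipartite, since the first node of $A_s$ can take the color of the snode that has the same setting of the arm's first variable. The last nodes of the $A_s$ have degree one in it.

This graph contains an induced subdivided claw $Y$ with those three leaves. To see this, take a shortest path $P$ between two of them. Then take a shortest path from the third to a node $y$ with a neighbor on $P$. If $y$ has one such neighbor, we are done. Otherwise, its first and last neighbors on $P$ are nonadjacent, since there is no triangle. Delete the nodes of $P$ between them. Each leaf of $Y$ is the only node of $Y$ that sets the last variable of its arm.

Let $R$ be a graph of maximum degree at most three. Take one spider and claw for each vertex of $R$, and reserve an arm for each incident edge. For each edge of $R$, join the ends of the two reserved arms by a new path, immersed in $F$, that contains a factor.

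By (B), this path can be routed through a directed edge of $W$, where it may go once around $W$ or not. The two options have opposite signs. By the count in Lemma 6, splicing their passages to the two leaves gives paths of opposite parities. Choose the option that leaves an even number of nodes strictly between the centers of the two claws. All these paths have bounded length.

Complete the resulting immersed graph by Lemma 2. In its NMRF, give weight 1 to the claws and the spliced paths, omitting unused legs, and give weight 0 to all other nodes. The nodes of weight 1 induce a subdivision of $R$ with an even number of new nodes on each edge. If there are $2m$ new nodes in total, its stability number is $\alpha(R)+m$ (Poljak, 1974). Computing $\alpha(R)$ is NP-hard (Garey et al., 1976). □

Thus, unless P = NP, no class with polynomial-time MWSS contains $\mathcal N$ when $M$ is neither balanced nor a matching model. Matching models are themselves solved by MWSS on the line graph of the graph in Lemma 8, which is claw-free.

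### 6.2 TRACTABLE MODELS OUT OF REACH

Let $\mathcal M$ be a connected matroid on $k\ge3$ elements, with rank function $r$. Let $M_r$ have $k$ variables and two factors, each with potential $r(x)$, where $x$ is read as a subset.

A cover of $M_r$ places a variable on each edge of a $k$-regular bipartite graph, and a copy of $r$ at each vertex. MAP inference on these covers is polynomial for all singleton potentials, since it maximizes a sum of two $\mathrm M^\natural$-concave functions (Murota, 2003).

A *gammoid* is a contraction of a transversal matroid. Gammoids are closed under minors and duality (Oxley, 2011).

**Theorem 13.** *If $\mathcal M$ is a gammoid, every finite cover of $M_r$ has a perfect NMRF. Otherwise, some finite cover has an odd hole in every NMRF, and MWSS on $\mathcal N$ is NP-hard for every fixed choice of gadgets.*

*Proof.* Any two elements $i,j$ lie in a common circuit $S$, and $\Delta_{ij}r(S\setminus\{i,j\})=-1$. So $M_r$ is reduced. Among any three variables, two are flipped alike, so it is not balanced.

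The rank function of a gammoid is an assignment potential, by definition of a transversal matroid. Also, $r(1-x)$ differs by an affine function from the rank function of the dual. So if $\mathcal M$ is a gammoid, then $M_r$ is an assignment model, and Lemma 8 applies.

By Theorems 11 and 12, it remains to show that if $r$ is a matching potential, then $\mathcal M$ is a gammoid. The bases are the maximizers of $r(x)-|x|/2$. Up to a constant, this function has the form

$$\nu(\Gamma-\{\tau_i:x_i=0\})+\sum_i\lambda_i(1-x_i).$$

Some basis omits $i$. Adding $i$ to it does not decrease $\nu$, but does decrease the objective. Hence $\lambda_i>0$. Attach a pendant edge $\tau_i\rho_i$ of weight $\lambda_i$ for each $i$. The sets of vertices $\rho_i$ covered by maximum weight matchings are then exactly the bases of the dual matroid $\mathcal M^*$.

We use the optimal dual solution of Edmonds' weighted matching algorithm (Edmonds, 1965; Schrijver, 2003, chapter 26). Keep the tight edges and shrink the maximal blossoms of positive price, obtaining a graph $\Gamma'$. Let $Q$ consist of the vertices of $\Gamma'$ all of whose original vertices have positive price. By complementary slackness, every maximum weight matching projects to a matching of $\Gamma'$ that covers $Q$. Conversely, every such matching extends through the blossoms to a maximum weight matching.

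No $\rho_i$ lies in a blossom, since it has degree one. No $\rho_i$ lies in $Q$, since some basis of $\mathcal M$ contains $i$. So a set $Y$ of these vertices is independent in $\mathcal M^*$ iff some matching of $\Gamma'$ covers $Y\cup Q$. Thus $\mathcal M^*$ is a minor of the matching matroid of $\Gamma'$. Matching matroids are transversal (Edmonds & Fulkerson, 1965), so $\mathcal M^*$ and $\mathcal M$ are gammoids. □

The cycle matroid of $K_4$ is not a gammoid (Oxley, 2011), which gives an example of order six. Every connected matroid that is not representable over the reals gives another.

## 7 CONCLUSIONS

For reduced binary MRFs that are not balanced, with snodes kept and auxiliary variables private to factors, perfect graphs succeed on all covers exactly for bipartite matching models. With fixed gadgets and P ≠ NP, other graph classes extend this only to general matching. Polynomial-time inference goes strictly further, as the matroid models show.

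We have not determined which balanced models admit perfect NMRFs, though all of them are tractable by submodular minimization. We also leave open the case of variables with more labels, and whether the results survive when snodes are pruned as in Weller (2015).
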